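# The complexity and significance level of the Frequentist Information Criterion for a Gaussian change point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frequentist Information Criterion (FIC) penalizes a model by its complexity, the bias of its training information, evaluated at the fitted parameters. In Change-Point Analysis this penalty has been replaced by a piecewise approximation. We analyze the criterion itself, for the choice between one and two states, as the number of observations grows. The observations are independent Gaussian vectors of fixed dimension $d$ and known covariance. We obtain a two-term expansion of the complexity that is uniform in the position and size of the change. It implies that FIC reports a change in pure noise with limiting probability $\alpha_d=1-\exp(-e^{d/2-\gamma})$, where $\gamma$ is Euler's constant. This is 60% for $d=1$, whereas the limit for the approximation is zero. Over signals with at most one change, the worst-case predictive losses of the two rules are asymptotically $1+\alpha_d$ and $2$ times the minimax loss. Multiplying the exact complexity by any fixed constant greater than one gives a vanishing false-positive probability and asymptotically minimax loss.

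## I. Introduction

Deciding whether a noisy signal has changed state is a classical problem of model selection, and one in which the Akaike Information Criterion (AIC) fails. When the change is absent its position is unidentifiable, and fitting it absorbs more noise than a parameter count predicts.

Wiggins and LaMont [1] proposed to use FIC [2] instead. Its penalty is the exact bias of the training information when the fitted model generates the data. For Gaussian means this is the parametric-bootstrap covariance penalty of Efron [3], with each model resampled from its own fit. In [1] the penalty is approximated by a function with two values, and its analytic description is left open. The resulting rule accepts a change when the log-likelihood ratio $U$ exceeds twice its null expectation $\overline U$.

The goal of this paper is to determine which test FIC performs when it is *not* approximated. We treat the first segmentation of a Gaussian signal with known covariance, in the limit of many observations.

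The complexity is understood at two extremes. Without a change it equals $2\overline U$, and the limit law of $U$ is known [4, 5]. For an identifiable change of small height, Ninomiya [6] showed that the position costs three parameters. Grønneberg, Hermansen and Hjort [7] give a criterion for regression with identifiable jumps. Between the extremes, the complexity has been computed for simpler models, such as cones and selection among orthogonal coordinates [2, 8]. These results do not answer our question, because a change fitted to noise lies exactly at the boundary of identifiability.

We find that the complexity falls across this boundary along a normal distribution function, and that a spurious change sits at the midpoint of the fall. The leading terms of the fit and the penalty then cancel, and the next terms decide the outcome. On noise, the threshold for $U$ is asymptotically $\overline U-d/2$ instead of $2\overline U$. We then compute the worst-case predictive cost of both thresholds and give a correction that attains the minimax constant.

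## II. Preliminaries

**The state model.** We observe $X_i=\theta_i+Z_i\in\mathbb R^d$ for $1\le i\le N$, where the $Z_i$ are independent standard normal vectors. Any known nonsingular covariance reduces to this case. For $1\le l<N$ define

$$
n_l=\frac{l(N-l)}N,\qquad u_l(i)=\frac{\mathbf 1\{i\le l\}-l/N}{\sqrt{n_l}},\qquad t_l=\frac12\log\frac l{N-l}.
$$

The vectors $u_l$ are orthogonal to the constants, and $\langle u_j,u_l\rangle=e^{-|t_j-t_l|}$. A mean with one change, after index $j$, has the form

$$
\theta_i=\bar\theta+\delta\,u_j(i)\,\mathbf e,\qquad \delta\ge0,\quad|\mathbf e|=1 .
$$

We call $\delta$ the *strength* of the change. Its *height* is $\Delta=|\theta_{j+1}-\theta_j|=\delta/\sqrt{n_j}$.

The contrasts $Y_l=\sum_iu_l(i)X_i$ can be represented as

$$
Y_l=\delta\rho(t_l)\mathbf e+W(t_l),\qquad \rho(t)=e^{-|t-t_j|},\tag{1}
$$

where $W$ is the stationary Ornstein–Uhlenbeck process in $\mathbb R^d$ with covariance $e^{-|t-s|}I$.

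The two-state maximum-likelihood fit is $\hat\theta_i=\bar X+u_{\hat\jmath}(i)Y_{\hat\jmath}$, where $\hat\jmath$ is the almost surely unique maximizer of $|Y_l|$. Its strength and height are $\hat\delta=|Y_{\hat\jmath}|$ and $\hat\Delta=\hat\delta/\sqrt{n_{\hat\jmath}}$. Its log-likelihood ratio against the one-state fit is $U=\hat\delta^2/2$.

**The criterion and its approximation.** The information is the negative log-likelihood. The complexity of a fit is its expected information on an independent copy of the data, minus its expected information on the data. Expanding the squares shows that it equals $\mathbb E\sum_i\langle Z_i,\hat\theta_i\rangle$. This is $d$ for one state and $d+k(\delta,j)$ for two, where

$$
k(\delta,j)=\mathbb E\langle W(t_{\hat\jmath}),Y_{\hat\jmath}\rangle\tag{2}
$$

is the *nesting complexity*. We write its null value as

$$
k_-=2\overline U=\mathbb EM^2=m^2,\qquad M=\max_l|W(t_l)| .
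$$

FIC evaluates the complexity of each model at that model's fit. It therefore accepts the change when

$$
U>k(\hat\delta,\hat\jmath).
$$

The *piecewise rule* of [1] accepts when $U>k_-$, and AIC accepts when $U>d$. For fixed $\kappa>0$, we write $\mathrm{FIC}_\kappa$ for the rule $U>\kappa\,k(\hat\delta,\hat\jmath)$.

**Conventions.** Limits are taken as $N\to\infty$ with $d$ fixed, and inequalities are asserted for large $N$. Error terms are uniform in $\delta$ and $j$ over the range being considered. The positive constants $c,C$ depend only on $d$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**The background maximum.** Let $G$ have the Gumbel law $\Pr(G\le x)=\exp(-e^{-x})$, whose mean is $\gamma$. Appendix A derives the following lemma from the Darling–Erdős theorem for $M$.

**Lemma 1.** *We have $m^2\sim2\log\log N$ and*

$$
\tfrac12(M^2-m^2)\Rightarrow G-\gamma,\qquad \Pr(|M^2-m^2|>x)\le Ce^{-cx}\quad(x\ge0).
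$$

*Moreover, for $u\ge1$,*

$$
\Pr\Big(\sup_{0\le t\le1}|W(t)|\ge u\Big)\le Cu^de^{-u^2/2}.\tag{3}
$$

We call an index $l$ *near* if $|t_l-t_j|\le m$, and *far* otherwise. By (3), the maximum of $|W(t_l)|$ over the near indices is $o_P(m)$. The same is true over the indices with $n_l\le m^4$, of which there are at most $4m^4$.

**The local gain.** Adjusting the position of a real change improves the fit slightly. To describe this gain, let $\beta$ be a two-sided standard Brownian motion and put

$$
\lambda(\Delta)=\mathbb E\max_{s\in\Delta^2\mathbb Z}\{2\beta(s)-|s|\}.
$$

The lattice is read as $\mathbb R$ when $\Delta=0$ and as $\{0\}$ when $\Delta=\infty$. This random walk goes back to Hinkley [9].

The path $2\beta(s)-|s|$ is continuous and tends to $-\infty$. Its maxima on the two half-lines are independent exponentials of mean 2. Hence $\lambda$ is continuous on $[0,\infty]$ by dominated convergence, with $\lambda(0)=3$ and $\lambda(\infty)=0$.

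## III. The complexity of the two-state model

**An exact formula.** Fix $j$ and let $\Psi(\delta)=\mathbb E\max_l|Y_l|^2$. Since the maximizer is almost surely unique, $\Psi'(\delta)=2\,\mathbb E[\rho(t_{\hat\jmath})\langle\mathbf e,Y_{\hat\jmath}\rangle]$. Equations (1) and (2) then give

$$
k(\delta,j)=\Psi(\delta)-\tfrac12\delta\,\Psi'(\delta).\tag{4}
$$

We next condition on the contrast at the true change, a device used for confidence sets by Siegmund [10]. Put

$$
\xi=W(t_j),\qquad\zeta=\langle\mathbf e,\xi\rangle,\qquad S=|\xi|^2-\zeta^2,\qquad R=|Y_j| .
$$

Then $R^2=(\delta+\zeta)^2+S$, where $S\sim\chi^2_{d-1}$ is independent of $\zeta$.

The process $\widetilde W=W-\rho\,\xi$ is independent of $\xi$, and its law is invariant under orthogonal maps. For $v\in\mathbb R^d$ with $|v|=y$, we may therefore define

$$
Y^v(t)=\rho(t)v+\widetilde W(t),\qquad g(y)=\mathbb E\max_l|Y^v(t_l)|^2 .
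$$

Taking $v=Y_j$ recovers the contrasts, so $\Psi(\delta)=\mathbb Eg(R)$. Differentiating the normal density of $Y_j$ in $\delta$ turns (4) into

$$
k(\delta,j)=\mathbb E\big[(1-\tfrac12\delta\zeta)\,g(R)\big].\tag{5}
$$

This identity holds for every $N$. It lets us approximate $k$ without controlling any derivative of $g$.

**The conditional maximum.** The function $g$ describes a competition between the true change and the background maximum. Appendix B proves the following.

**Lemma 2.** *Let $r(y)=g(y)-\max(m^2,y^2)$. Then $|r(y)|\le C$ for all $y\ge0$ and all $j$. For each fixed $\varepsilon>0$, uniformly in $j$ and in the stated ranges,*

$$
r(y)=\begin{cases}o(1),&y\le m-\varepsilon,\\ \lambda(y/\sqrt{n_j})+o(1),&y\ge m+\varepsilon.\end{cases}
$$

We apply this at $y=R$. When $R\ge m/2$ we have $0\le R-|\delta+\zeta|\le2S/m$, so $\Pr(|R-m|\le\varepsilon)\le2\varepsilon+o(1)$. When $R>m$ we have $|\delta/R-1|\le|\xi|/m$. Since $x\mapsto\lambda(e^x)$ is uniformly continuous, we may then replace $\lambda(R/\sqrt{n_j})$ by $\lambda(\Delta)$. Letting $\varepsilon\to0$ and using the boundedness of $r$, we obtain, uniformly in all $\delta$ and $j$,

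$$
g(R)=\max(m^2,R^2)+\lambda(\Delta)\mathbf 1\{R>m\}+\mathcal E,\qquad\mathbb E\mathcal E^2\to0.\tag{6}
$$

**Strong changes.** Suppose $\delta\ge(1+\varepsilon)m$. Then $\mathbb E(m^2-R^2)_+\le m^2\Pr(|\xi|>\varepsilon m)\to0$, and (6) gives

$$
\Psi(\delta)=\delta^2+d+\lambda(\Delta)+o(1).
$$

Now vary the noise level by setting

$$
f(s)=\mathbb E\max_l|\delta\rho(t_l)\mathbf e+sW(t_l)|^2-\delta^2=s^2\Psi(\delta/s)-\delta^2 .
$$

This function is convex, and $f'(1)=2k(\delta,j)$ by (4). For $\frac12\le s\le1+\frac\varepsilon2$, the preceding estimate gives

$$
f(s)=s^2\{d+\lambda(\Delta/s)\}+o(1).
$$

The derivative $f'(1)$ lies between the slopes of the chords on either side of 1, so $k$ is bounded. Taking $N\to\infty$ and then shortening the chords shows that $k\to d+3$ if $\Delta\to0$, and $k\to d$ if $\Delta\to\infty$.

**Weak and critical changes.** Suppose $\delta\le2m$. By the Cauchy–Schwarz inequality, $\mathcal E$ contributes $o(m)$ to (5). Gaussian integration by parts gives

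$$
\mathbb E[\zeta\max(m^2,R^2)]=2\,\mathbb E[\delta+\zeta;\,R>m].
$$

Also $R^2-\delta(\delta+\zeta)=\delta\zeta+|\xi|^2$. Substituting (6) into (5), and absorbing bounded terms into the error, we find

$$
k(\delta,j)=m^2\Pr(R\le m)+\big(1-\tfrac12\lambda(\Delta)\big)\,\delta\,\mathbb E[\zeta;\,R>m]+o(m).\tag{7}
$$

To evaluate the two terms, condition on $S$ and set $\mu=\sqrt{(m^2-S)_+}$. Then

$$
\Pr(R\le m)=\mathbb E[\Phi(\mu-\delta)-\Phi(-\mu-\delta)],\qquad
\mathbb E[\zeta;\,R>m]=\mathbb E[\phi(\mu-\delta)-\phi(\mu+\delta)].
$$

The subtracted terms have expectation $O(e^{-cm^2})$. In addition, $|\mu-m|\le S/m$ and $|\mu-m+S/(2m)|\le S^2/m^3$. Taylor's theorem therefore gives

$$
\Pr(R\le m)=\Phi(m-\delta)-\frac{d-1}{2m}\,\phi(m-\delta)+O(m^{-2}),
$$

$$
\delta\,\mathbb E[\zeta;\,R>m]=\delta\,\phi(m-\delta)+O(1)=m\,\phi(m-\delta)+O(1).
$$

Inserting these in (7) proves (8) below for $\delta\le2m$. For $\delta>2m$, the explicit terms of (8) tend to zero and $k$ is bounded, so (8) holds there too. We have proved the following.

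**Theorem 1.** *In the model of Section II, uniformly in $\delta\ge0$ and $1\le j<N$,*

$$
k(\delta,j)=m^2\,\Phi(m-\delta)+\frac{3-d-\lambda(\Delta)}2\,m\,\phi(m-\delta)+o(m).\tag{8}
$$

*For fixed $\varepsilon>0$ and $\delta\ge(1+\varepsilon)m$, the nesting complexity is bounded. In that range it tends to $d+3$ if $\Delta\to0$, and to $d$ if $\Delta\to\infty$.*

The last two values are those of Ninomiya [6] and of AIC. The true complexity thus drops at $\delta^2\approx k_-$, while the piecewise approximation waits until $\hat\delta^2=2k_-$.

## IV. The relation between FIC and the likelihood-ratio test

Suppose the signal has one state. Then $\hat\delta=M$. By the remark after Lemma 1, $n_{\hat\jmath}>m^4$ with probability tending to one. In particular,

$$
\hat\delta^2=M^2+o_P(1),\qquad\hat\Delta=o_P(1).\tag{9}
$$

The rest of the calculation uses only (9).

By Lemma 1, $m(m-\hat\delta)=\frac12(m^2-M^2)+o_P(1)$, and this quantity is tight. Also $\lambda(\hat\Delta)=3+o_P(1)$. Since (8) is uniform, it can be evaluated at the fitted parameters:

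$$
k(\hat\delta,\hat\jmath)=\frac{m^2}2+\frac m{2\sqrt{2\pi}}\big\{m^2-M^2-d+o_P(1)\big\}.
$$

On the other hand, $U=m^2/2+O_P(1)$. The leading terms cancel, leaving

$$
U-k(\hat\delta,\hat\jmath)=\frac m{\sqrt{2\pi}}\Big\{U-\overline U+\frac d2+o_P(1)\Big\}.\tag{10}
$$

The expression in braces converges in law to $G-\gamma+d/2$, which has a continuous distribution.

For $\kappa\ne1$ there is no cancellation, and $U-\kappa k(\hat\delta,\hat\jmath)=(1-\kappa)m^2/2+O_P(m)$. Likewise $U-k_-=-m^2/2+O_P(1)$. This proves our main result.

**Theorem 2.** *In the model of Section II with a constant mean, FIC agrees with the test $U>\overline U-d/2$ with probability tending to one. Its false-positive probability converges to*

$$
\boxed{\ \alpha_d=1-\exp\!\big(-e^{\,d/2-\gamma}\big).\ }
$$

*The limit is $0$ for the piecewise rule and for $\mathrm{FIC}_\kappa$ with $\kappa>1$. It is $1$ for AIC and for $\mathrm{FIC}_\kappa$ with $\kappa<1$. The ratio $k(\hat\delta,\hat\jmath)/k_-$ of estimated to true nesting complexity tends to $1/2$ in probability.*

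| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_d$ | 0.604 | 0.783 | 0.919 | 0.984 |

The factor $1/2$ has a simple meaning. A change fitted to noise is as strong as the largest noise feature. In data simulated from that fit, it beats the new largest noise feature about half of the time. The large cost of searching the whole signal is paid only in the other half.

## V. Applications

In [1] the significance level chosen by the information-based approach is interpreted as the one that optimizes prediction. We now test this interpretation in the worst case. The expected excess cross entropy of an estimate $\tilde\theta$ is

$$
\mathcal L(\theta)=\tfrac12\,\mathbb E\sum_i|\tilde\theta_i-\theta_i|^2 .
$$

Let $\mathcal L^*$ be its supremum over means with at most one change.

**Loss of a selection rule.** Consider AIC, the piecewise rule or $\mathrm{FIC}_\kappa$, followed by the maximum-likelihood fit of the selected model. Let $A$ be the event that the change is accepted, and let $\alpha$ be the rule's limiting false-positive probability. Then

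$$
2\mathcal L=d+\delta^2\Pr(A^c)+\mathbb E[\Lambda;A],\qquad
\Lambda=|W(t_{\hat\jmath})|^2+\delta^2\{1-\rho(t_{\hat\jmath})^2\}.
$$

By (1) and (4), $\mathbb E\Lambda=\Psi-\delta\Psi'+\delta^2=2k-\Psi+\delta^2\le2k$.

First suppose $\delta>2m$. By Theorem 1, $k$ is bounded, and each rule accepts whenever $\hat\delta>3m/2$. Since $\hat\delta\ge R$, we have $\delta^2\Pr(A^c)\le\delta^2\Pr(|\xi|\ge\delta/4)\to0$. The loss is therefore bounded in this range.

It remains to consider sequences with $\delta/m\to a\in[0,2]$ and arbitrary $j$. The largest near contrast has norm $\delta+o_P(m)$. Each far contrast differs from $W(t_l)$ by at most $\delta e^{-m}$, and $M$ is attained at a far index with probability tending to one. Hence $\hat\delta/m\to\max(a,1)$ in probability.

Let $F$ be the event that $\hat\jmath$ is far. Then $\Pr(F)\to1$ if $a<1$, and $\Pr(F)\to0$ if $a>1$. There are two outcomes.

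- On $F^c$, we have $|W(t_{\hat\jmath})|=o_P(m)$ and $\delta\rho(t_{\hat\jmath})=\delta+o_P(m)$. Thus $\Lambda=o_P(m^2)$.
- On $F$, both $\hat\delta^2$ and $|W(t_{\hat\jmath})|^2$ equal $M^2+o_P(1)$. Thus $\Lambda=(1+a^2)m^2+o_P(m^2)$, and (9) holds as before. By Section IV, outside an event of vanishing probability the rule makes the same decision as it would on the noise alone.

The variables $\Lambda/m^2\le(M^2+\delta^2)/m^2$ are uniformly integrable, so

$$
\frac{2\mathcal L}{m^2}=a^2\Pr(A^c)+(1+a^2)\Pr(A\cap F)+o(1).\tag{11}
$$

For $a\le1$, this is at most $a^2+\Pr(A\cap F)+o(1)\le a^2+\alpha+o(1)$. For $a<1$, it converges to $a^2+\alpha$.

For $a>1$, it equals $a^2\Pr(A^c)+o(1)$. This tends to zero for AIC and, by Theorem 1, for $\mathrm{FIC}_\kappa$. For the piecewise rule it tends to $a^2$ when $a<\sqrt2$, is at most $2+o(1)$ when $a=\sqrt2$, and tends to zero when $a>\sqrt2$.

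The supremum of $2\mathcal L/m^2$ therefore tends to $2$ for the piecewise rule, and to $1+\alpha$ for the other rules.

**A lower bound for every estimator.** The minimax order $\log\log N$ is due to Gao, Han and Zhang [11], and the sharp constant for detection appears in [12]. For prediction we obtain the constant by the classical single-spike argument [13].

Consecutive points $t_l$ are less than 1 apart. We can thus choose $J\ge\frac13\log(N-1)$ indices $j_1,\dots,j_J$ whose times are at least 2 apart. The Gram matrix of the vectors $u_{j_p}$ has norm at most $1+2\sum_{i\ge1}e^{-2i}<2$.

Fix $a,\varepsilon\in(0,1)$. Let $\theta^p_i=am\,u_{j_p}(i)\mathbf e$, with corresponding law $P_p$, and let $P_0$ be the law with mean zero. Given any estimator $\tilde\theta$, define

$$
B_p=\{\|\tilde\theta-\theta^p\|^2\le(1-\varepsilon^2)a^2m^2\}.
$$

On $B_p$, the squared cosine of the angle between $\tilde\theta$ and $\theta^p$ is at least $\varepsilon^2$. So at most $2/\varepsilon^2$ of these events occur together.

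Under $P_p$, the log-likelihood ratio against $P_0$ is normal with mean $a^2m^2/2$ and variance $a^2m^2$. With $H=\exp\{(1+a^2)m^2/4\}$, it follows that $P_p(B_p)\le HP_0(B_p)+o(1)$. Since $\log J\ge(1+o(1))m^2/2$,

$$
\frac1J\sum_pP_p(B_p)\le\frac{2H}{\varepsilon^2J}+o(1)\to0 .
$$

Thus $2\mathcal L^*\ge(1-\varepsilon^2)a^2m^2(1-o(1))$. Letting $a\to1$ and $\varepsilon\to0$ completes the proof of the following.

**Theorem 3.** *In the model of Section II, every estimator has $\mathcal L^*\ge(1-o(1))\log\log N$. The selection rules have these limits:*

| Rule | False-positive probability | $\mathcal L^*/\log\log N$ |
|---|---|---|
| AIC, or $\mathrm{FIC}_\kappa$ with fixed $\kappa<1$ | $1$ | $2$ |
| FIC | $\alpha_d$ | $1+\alpha_d$ |
| Piecewise rule | $0$ | $2$ |
| $\mathrm{FIC}_\kappa$ with fixed $\kappa>1$ | $0$ | $1$ |

## VI. Discussion

In this Gaussian problem, FIC and its piecewise approximation are asymptotically different tests. The vanishing false-positive probability of the rule in [1] comes from the approximation. The exact criterion estimates only half of the nesting complexity on noise, and it accepts a spurious change more often than not. The approximation errs in the other direction: it discards detectable changes with $\delta^2$ between $k_-$ and $2k_-$. Any fixed inflation of the exact complexity removes both defects to leading order.

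These results are limits. The expansion parameter is $1/m\approx(2\log\log N)^{-1/2}$, so $\alpha_d$ should not be read as a numerical prediction at practical sample sizes. At finite $N$ the exact formula (5) applies. We have not treated later segmentations or non-Gaussian state models.

## Appendix A. The background maximum (proof of Lemma 1)

**The unit-interval bound.** The estimate (3) is standard, and we include a short proof. Let $\tau$ be the first nonnegative time at which $|W|\ge u$. Given the past, the component of $W(\tau+t)$ along $W(\tau)$ is normal, with mean at least $ue^{-t}$ and variance $1-e^{-2t}$. For $0<t\le u^{-2}$, it exceeds $u$ with probability at least

$$
\Phi\big(-u\sqrt{\tanh(t/2)}\big)\ge\Phi(-1).
$$

Considering the expected time in $[0,2]$ that $|W|$ spends above $u$, we get

$$
\Phi(-1)\,u^{-2}\Pr(\tau\le1)\le2\Pr(|W(0)|\ge u)\le Cu^{d-2}e^{-u^2/2}.
$$

This is (3).

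**The limit law.** Put $\ell=\log\log N$. The Darling–Erdős theorem for the change-point statistic [4, 5] states that, for every real $x$,

$$
\Pr\Big(\sqrt{2\ell}\,M\le x+2\ell+\tfrac d2\log\ell-\log\Gamma(\tfrac d2)\Big)\to\exp(-2e^{-x}).
$$

Equivalently, $(M^2-b_N)/2\Rightarrow G$, where $b_N=2\ell+d\log\ell+2\log\{2/\Gamma(d/2)\}$.

**The tails.** The points $t_l$ lie in an interval of length $\log(N-1)$. So (3) gives

$$
\Pr(M^2>b_N+x)\le C(1+x)^{d/2}e^{-x/2}.
$$

For the lower tail, note that $M$ is a convex function of a Gaussian vector. By log-concavity of Gaussian measure, $u\mapsto\log\Pr(M\le u)$ is concave. With $w=\sqrt{b_N}$, its values at $w$ and $w+1/w$ tend to $-1$ and $-e^{-1}$. Since $1-e^{-1}>\frac12$, concavity gives $\Pr(M\le w-x/w)\le e^{-x/2}$ for all $x\ge0$. Using $b_N-M^2\le2w(w-M)$, we obtain

$$
\Pr(M^2\le b_N-x)\le e^{-x/4}.
$$

These two bounds imply uniform integrability, so $m^2=b_N+2\gamma+o(1)$. The lemma follows. ∎

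## Appendix B. The conditional maximum (proof of Lemma 2)

Fix $v$ with $|v|=y$. Let $Q$ and $Q'$ be the maxima of $|Y^v(t_l)|^2$ over the near and far indices, respectively. Then $g(y)=\mathbb E\max(Q,Q')$ and $Q\ge y^2$.

**The far indices.** Let $M_{\rm n}$ and $M_{\rm f}$ be the near and far maxima of $|W(t_l)|$. By Lemma 1,

$$
0\le\mathbb E(M^2-M_{\rm f}^2)\le\mathbb E[M_{\rm n}^2;\,M_{\rm n}>m/2]+m^2\Pr(M\le m/2)\to0 .
$$

Since $Y^v-W=\rho\,(v-\xi)$ and $|\xi|\le M$, we also have $|\sqrt{Q'}-M_{\rm f}|\le(y+M)e^{-m}$.

For $y\le3m$, these bounds give $\mathbb E|Q'-M^2|\to0$.

For $y>3m$, they give $\sqrt{Q'}\le(5M+y)/4$. Then $Q'>y^2$ forces $M>3y/5>9m/5$ and $Q'\le3M^2$. By Lemma 1, both $\mathbb E(Q'-y^2)_+$ and $\mathbb E(M^2-y^2)_+$ tend to zero.

In either range, uniformly in $y$ and $j$,

$$
g(y)=\mathbb E\max(Q,M^2)+o(1).\tag{B1}
$$

**The near indices.** On each side of $t_j$, the process $Y^v$ is an Ornstein–Uhlenbeck diffusion started at $v$, with generator $\nabla^2-x\cdot\nabla$. We have

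$$
(\nabla^2-x\cdot\nabla)\,e^{|x|^2/4}=\big(\tfrac d2-\tfrac14|x|^2\big)e^{|x|^2/4}\le C .
$$

Hence $\exp\{|Y^v(t_j\pm t)|^2/4\}+C(m-t)$ is a nonnegative supermartingale for $0\le t\le m$. The maximal inequality gives

$$
\Pr\Big(\sup_{0\le t\le m}|Y^v(t_j\pm t)|^2\ge b\Big)\le(e^{y^2/4}+Cm)\,e^{-b/4}.\tag{B2}
$$

Integrating, $\mathbb E(Q-b)_+\le8(e^{y^2/4}+Cm)e^{-b/4}$.

**Boundedness.** Take $b=\max(m^2,y^2)$. Then

$$
b\le\mathbb E\max(Q,M^2)\le b+\mathbb E(Q-b)_++\mathbb E(M^2-m^2)_+\le b+C .
$$

With (B1), this proves $|r|\le C$.

**The range $y\le m-\varepsilon$.** Here $y^2\le m^2-\varepsilon m$. With $b=m^2-\varepsilon m/2$, Lemma 1 and (B2) give

$$
0\le\mathbb E\max(Q,M^2)-m^2\le\mathbb E(Q-b)_++\mathbb E(b-M^2)_+\to0 .
$$

**The range $y\ge m+\varepsilon$.** Here $\mathbb E(M^2-y^2)_+\to0$, so $r(y)=\mathbb E(Q-y^2)+o(1)$. By (B2), the variables $Q-y^2$ are uniformly integrable. Since $\lambda$ is continuous on the compact interval $[0,\infty]$, it suffices to prove that

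$$
Q-y^2\Rightarrow\max_{s\in D^2\mathbb Z}\{2\beta(s)-|s|\}\tag{B3}
$$

along any sequence with $y/\sqrt{n_j}\to D\in[0,\infty]$.

Rescale time by $t=t_j+s/(2y^2)$, and put

$$
V(s)=|Y^v(t)|^2-y^2=y^2(e^{-|s|/y^2}-1)+2\rho(t)\langle v,\widetilde W(t)\rangle+|\widetilde W(t)|^2 .
$$

We can write $\widetilde W(t_j\pm h)=e^{-h}B_\pm(e^{2h}-1)$, with independent standard Brownian motions $B_\pm$ in $\mathbb R^d$. Brownian scaling shows that $V$ converges in law to $2\beta(s)-|s|$, uniformly on compact sets.

Next consider the rescaled grid $s_l=2y^2(t_l-t_j)$. Treating $l$ as a real variable in $(0,N)$, we have $dl/dt=2n_l$ and $|d\log n_l/dt|\le2$. On bounded sets of $s$, therefore, $ds/dl=(1+o(1))\,y^2/n_j$. The grid contains 0, so it converges locally to $D^2\mathbb Z$, with the stated conventions at $D=0$ and $D=\infty$. This proves (B3) with both maxima restricted to $|s|\le L$, where $L$ is chosen off the lattice when $0<D<\infty$.

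Finally, apply the Markov property at $s=L$, followed by (B2). The probability that $V(s)\ge0$ at some near index with $s\ge L$ is at most

$$
\Pr\{V(L)>-L/2\}+e^{-L/8}+Cm\,e^{-y^2/4}.
$$

This converges to $\Phi(-\sqrt L/4)+e^{-L/8}$, which vanishes as $L\to\infty$. The same bound holds for $s\le-L$. Since $V(0)=0$, the restriction to $|s|\le L$ can be removed. This proves (B3) and the lemma. ∎
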